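\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{On Pointwise Consistent and Discernible Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that, for an i.i.d.\ sample, hypotheses admitting pointwise consistent tests also admit tests that almost surely err only finitely often. The given tests are applied to consecutive blocks of lengths $1,2,3,\ldots$, and the majority of the answers is followed. The proof consists of the expectation of one product and the ratio test. The same product gives the other links between types of consistency established by Ermakov.
\end{abstract}

\subjclass[2020]{62F03, 62G10, 62G20}
\keywords{Hypothesis testing, consistency, discernibility}

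\maketitle

\section{Introduction}

Tests whose error probabilities tend to zero may still err infinitely often along a growing sample. Tests that almost surely stop erring are called discernible. Their existence has been studied by Cover \cite{co}, Dembo and Peres \cite{dp} and Devroye and Lugosi \cite{dl}, among others. The main theorem of Ermakov (\cite{er}, Theorem 3.3) says that, for i.i.d.\ observations, discernible tests exist whenever pointwise consistent tests do. Passing to a subsequence does not prove this, because the subsequence may depend on the unknown distribution (see Simons \cite{si}). This note has two aims:

to prove the theorem by a simpler argument, with no restriction on the hypotheses or the sample space,

to derive from the same argument the other four theorems of Section 3 of \cite{er}.

Two earlier proofs serve for comparison. Ermakov exhausts the hypothesis and the alternative by nested distinguishable subsets. On each pair of subsets he obtains exponential error bounds through a reduction to the multinomial distribution (see also Le Cam \cite{lc} and Schwartz \cite{sch}). He then joins the resulting sequences of tests by a diagonal construction.

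The closest work, and the simplest earlier proof known to us, is that of Nobel \cite{no}. We describe it as it is presented by Boeken, Skapinakis, Genin and Mooij (\cite{bo}, Theorem 1). For each $n$ the sample is cut anew into blocks of length $k_n=[\log n]$, and a majority vote is taken over the blocks. Hoeffding's inequality \cite{ho} bounds the error probability by $2\exp\{-c[n/k_n]\}$ for large $n$. The length $k_n$ is chosen to tend to infinity while keeping these bounds summable, and the Borel--Cantelli lemma finishes the proof.

We keep the majority vote, but cut the sample only once, into blocks of lengths $1,2,3,\ldots$. The $j$-th test votes on the $j$-th block, and its vote is never revised. This simplifies the proof in three ways.

-- The votes form one independent sequence instead of a triangular array.

-- The length of the blocks need not be balanced against their number. Any lengths tending to infinity would do.

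-- No concentration inequality or limit theorem is quoted. Give a wrong vote the weight $2$ and a correct vote the weight $1/2$. The majority can be wrong only if the product of the weights is at least $1$, and the expectation of this product decays geometrically.

Voting over independent blocks is a classical idea, and its use for this theorem is Nobel's. Bounding an indicator by a product of independent factors is the idea behind the bounds of Bernstein and Chernoff \cite{ch}. Here it is needed only in its crudest form, with fixed weights. Our contribution is the arrangement of the proof, not these ideas or the theorems.

There are related results for estimators. Pfanzagl \cite{pf} passes from uniform consistency to strong uniform consistency. The summary of J\'{\i}lovec \cite{ji} states that consistent estimates yield superconsistent ones; we have not compared his setting or method with ours. For general stationary ergodic observations the theorem fails (Yao \cite{ya}).

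Section 2 gives the definitions and the one inequality that is used. Section 3 proves the main theorem, Theorem \ref{main}, and states the other links. Their proofs are in the Appendix, which is not needed for Theorem \ref{main}.

We write $1\{A\}$ for the indicator of an event $A$ and $[a]$ for the integer part of $a$.

\section{Preliminaries}

\subsection{General setup. Types of consistency}

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $P$ on an arbitrary measurable space $(\Omega,\mathfrak B)$. The letter $P$ also denotes the law of the whole sequence. The hypothesis is $H_0:P\in\Theta_0$ and the alternative is $H_1:P\in\Theta_1$, where $\Theta_0$ and $\Theta_1$ are any disjoint sets of probability measures.

A test on $n$ observations is a measurable map $K_n:\Omega^n\to\{0,1\}$. Unless stated otherwise it is applied to $X_1,\ldots,X_n$. Randomized tests $\varphi:\Omega^n\to[0,1]$ give no more generality. Indeed, replacing $\varphi$ by $1\{\varphi>1/2\}$ at most doubles each error probability, since $1\{\varphi>1/2\}\le2\varphi$ and $1\{\varphi\le1/2\}\le2(1-\varphi)$.

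For $s\in\{0,1\}$ and $P\in\Theta_s$ the error probability is $e_P(K_n)=P(K_n\ne s)$. Put
$$
\alpha(K_n)=\sup_{P\in\Theta_0}e_P(K_n),\qquad \beta(K_n)=\sup_{P\in\Theta_1}e_P(K_n),
$$
with $\sup\emptyset=0$. The sequence $K_n$ is

-- \emph{pointwise consistent} if $e_P(K_n)\to0$ for every $P\in\Theta_0\cup\Theta_1$,

-- \emph{consistent} if, in addition, $\alpha(K_n)\to0$,

-- \emph{uniformly consistent} if $\alpha(K_n)\to0$ and $\beta(K_n)\to0$,

-- \emph{discernible} if, for $s=0,1$ and every $P\in\Theta_s$,
$$
P(K_n\ne s\ \text{for only finitely many } n)=1.
$$
Two sets of measures are \emph{distinguishable} if they admit uniformly consistent tests.

\subsection{Basic technique}

Let $T_1,T_2,\ldots$ be tests on $l_1,l_2,\ldots\ge1$ observations. Put $N_0=0$ and $N_m=l_1+\cdots+l_m$. Define the votes and their majority by
$$
Y_j=T_j(X_{N_{j-1}+1},\ldots,X_{N_j}),\qquad M_m=1\{Y_1+\cdots+Y_m>m/2\},
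$$
with $M_0=0$. The \emph{running majority} of $T_1,T_2,\ldots$ is the sequence of tests
$$
L_n=M_m\quad\text{for}\quad N_m\le n<N_{m+1}.
$$
Thus $L_n$ uses only the blocks completed by time $n$.

\begin{proposition}\label{prop}
For $P\in\Theta_s$ and every $m$,
\begin{equation}\label{prod}
P(M_m\ne s)\le\prod_{j=1}^m\frac{1+3e_P(T_j)}{2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $W_j=2$ if $Y_j\ne s$ and $W_j=1/2$ if $Y_j=s$. If $M_m\ne s$, at least half of the first $m$ votes are wrong. Hence $1\{M_m\ne s\}\le W_1\cdots W_m$. The blocks are disjoint, so the $W_j$ are independent, and $E_PW_j=(1+3e_P(T_j))/2$. Take expectations.
\end{proof}

\section{Links between the types of consistency}

The main theorem is Theorem 3.3 of \cite{er}, with the tests made explicit.

\begin{thm}\label{main}
Let $K_1,K_2,\ldots$ be pointwise consistent. Then their running majority $L_n$ is discernible.
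\end{thm}

\begin{proof}
Let $P\in\Theta_s$. For $T_j=K_j$ the factors in (\ref{prod}) tend to $1/2$. By the ratio test,
$$
E_P\sum_{m=1}^\infty1\{M_m\ne s\}\le\sum_{m=1}^\infty\prod_{j=1}^m\frac{1+3e_P(K_j)}{2}<\infty .
$$
So almost surely only finitely many $M_m$ are wrong. Each $M_m$ serves as $L_n$ for only finitely many $n$.
\end{proof}

\noindent{\sl Remark.} The earlier proofs also give summable error probabilities, and so does this one. The majority $M_m$ serves for $m+1$ values of $n$, and a factor $m+1$ does not affect the ratio test. Hence $\sum_ne_P(L_n)<\infty$.

\medskip
\noindent{\sl Remark.} Since the votes form a single sequence, one may quote Kolmogorov's strong law in place of Proposition \ref{prop}. For independent uniformly bounded $Y_j$ it gives $m^{-1}\sum_{j\le m}(Y_j-E_PY_j)\to0$ almost surely. As $E_PY_j\to s$, the average vote tends to $s$ almost surely, and Theorem \ref{main} follows. This shortcut is not available when the sample is cut anew for each $n$.

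\medskip
The same tests inherit uniform control of the type I error. This is Theorem 3.5 of \cite{er}.

\begin{thm}\label{cons}
Let $K_1,K_2,\ldots$ be consistent. Then their running majority $L_n$ is discernible and
$$
\lim_{k\to\infty}\sup_{P\in\Theta_0}P(L_n=1\ \text{for some } n\ge k)=0 .
$$
\end{thm}

Blocks of constant length give the uniform discernibility asserted in Theorem 3.4 of \cite{er}. They also give the exponential bound on which that theorem rests.

\begin{thm}\label{unif}
Let $\Theta_0$ and $\Theta_1$ be distinguishable. Then there are tests $L_n$ and an integer $l\ge1$ such that, for $s=0,1$ and all $k\ge1$,
$$
\sup_{P\in\Theta_s}P(L_n\ne s\ \text{for some } n\ge k)\le4\,(3/4)^{[k/l]}.
$$
\end{thm}

The decompositions into distinguishable subsets (\cite{er}, Theorems 3.2 and 3.1) are the starting point of Ermakov's proof. Here they are further consequences of (\ref{prod}).

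\begin{thm}\label{dec}
{\sl i.} Pointwise consistent tests exist iff each $\Theta_s$, $s=0,1$, is the union of sets $\Theta_{s1}\subseteq\Theta_{s2}\subseteq\cdots$ such that $\Theta_{0i}$ and $\Theta_{1i}$ are distinguishable for every $i$.

{\sl ii.} Consistent tests exist iff such sets can be chosen with $\Theta_{0i}=\Theta_0$ for all $i$.
\end{thm}

For blocks of lengths $1,2,3,\ldots$ the bound (\ref{prod}) has the order $\exp\{-c\sqrt n\}$, whereas Nobel's blocks give $\exp\{-cn/\log n\}$. Slower growth of the blocks recovers this rate and any other rate with a sublinear exponent.

\begin{thm}\label{rate}
Suppose that pointwise consistent tests exist. Let $r_n\ge1$ and $r_n/n\to0$. Then there are discernible tests $L_n$ such that, for every $P\in\Theta_0\cup\Theta_1$, we have $e_P(L_n)\le\exp\{-r_n\}$ for all $n\ge n_0(P)$.
\end{thm}

\noindent{\sl Remark.} A linear exponent is impossible in general. Let $P_q$ be the Bernoulli law with parameter $q$, and test $q=1/2$ against $q>1/2$. Suppose that $P_{1/2}(L_n=1)\le e^{-cn}$ for some $c>0$ and all large $n$. Then $P_q(L_n=1)\le(2q)^ne^{-cn}$ for large $n$, which tends to zero for alternatives $q$ close to $1/2$.

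\section{Appendix}

\begin{proof}[Proof of Theorem \ref{cons}]
Discernibility follows from Theorem \ref{main}. For $P\in\Theta_0$ and $k\ge N_t$, inequality (\ref{prod}) gives
$$
P(L_n=1\ \text{for some } n\ge k)\le\sum_{m=t}^\infty\prod_{j=1}^m\frac{1+3\alpha(K_j)}{2}.
$$
The right-hand side does not depend on $P$. It is the tail of a series that converges by the ratio test, so it tends to zero as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
Choose a test $K_l$ with $\alpha(K_l)\le1/6$ and $\beta(K_l)\le1/6$. Let $L_n$ be the running majority of $K_l,K_l,\ldots$. Then $L_n=M_{[n/l]}$, and every factor in (\ref{prod}) is at most $3/4$. Sum the bounds $(3/4)^m$ over $m\ge[k/l]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
Let $K_n$ be pointwise consistent. The sets
$$
\Theta_{si}=\{P\in\Theta_s:\ e_P(K_j)\le1/6\ \text{for all } j\ge i\}
$$
increase with $i$ and exhaust $\Theta_s$. Take $T_j=K_j$. For $P\in\Theta_{si}$ and $m\ge i$, inequality (\ref{prod}) gives $P(M_m\ne s)\le2^i(3/4)^{m-i}$. So the running majority is uniformly consistent on every pair $\Theta_{0i},\Theta_{1i}$. If $K_n$ is consistent, then $\Theta_{0i}=\Theta_0$ for all large $i$, and we discard the earlier pairs.

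Conversely, let the sets be given. Choose $n_1<n_2<\cdots$ and, for each $i$, a test on $n_i$ observations whose error probability is at most $1/i$ on $\Theta_{0i}\cup\Theta_{1i}$. For $n_i\le n<n_{i+1}$ apply this test to the first $n_i$ observations. For $n<n_1$ accept $H_0$. Every $P\in\Theta_s$ lies in $\Theta_{si}$ for all large $i$, so the resulting sequence is pointwise consistent. It is consistent if $\Theta_{0i}=\Theta_0$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $K_n$ be pointwise consistent. Put
$$
l_j=\max\Bigl\{1,\Bigl[\inf_{k\ge j}(k/r_k)^{1/2}\Bigr]\Bigr\}.
$$
These lengths are nondecreasing and tend to infinity, and $l_n\le(n/r_n)^{1/2}$ for large $n$. Let $L_n$ be the running majority of the tests $T_j=K_{l_j}$, and let $P\in\Theta_s$. The factors in (\ref{prod}) tend to $1/2$, so $P(M_m\ne s)\le C_P(3/4)^m$ with a finite constant $C_P$. Discernibility follows as in Theorem \ref{main}.

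Let $N_m\le n<N_{m+1}$. If $n$ is large, so is $m$, and then $m+1\le N_m\le n$. Hence $n<(m+1)l_{m+1}\le(m+1)l_n$ and
$$
\frac{m+1}{r_n}>\frac{n}{l_nr_n}\ge\Bigl(\frac n{r_n}\Bigr)^{1/2}\to\infty .
$$
Since $r_n\ge1$, it follows that $e_P(L_n)\le C_P(3/4)^m\le\exp\{-r_n\}$ for large $n$.
\end{proof}

\end{document}
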